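\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Uad}{\mathcal U_{ad}}

\title{A Short Proof of Global Existence for a Spatiotemporal SQEIAR Epidemic Model: Application to Regional Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the global existence theorem for the SQEIAR epidemic model of Elghandouri, Ezzinbi and Mezzan. The model consists of six reaction--diffusion equations on a smooth bounded domain, with Neumann conditions, bounded controls, and constant but possibly different diffusion coefficients. We apply the solution operator of the heat equation for the susceptible class to the other equations. Since heat operators commute, this produces four linear inequalities, and the maximum principle and Gronwall's lemma then bound the solution. The proof works in every dimension, for nonnegative initial data in $H^1\cap L^\infty$. On each finite time interval it gives an explicit sup-norm bound that is independent of the domain, the diffusion coefficients and the controls. We deduce the existence of optimal controls and the first-order optimality conditions. We also show that the uniqueness of the optimal control, asserted in the original paper, fails for some admissible parameters. It holds for large control weights, apart from the values of the quarantine rate outside the quarantine regions.
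\end{abstract}

\noindent\textbf{AMS classification:} 35K57; 35A01; 49J20; 49K20; 92D30.

\section{Introduction}\label{s1}

Quarantine and treatment were among the first responses to COVID-19, and both were often organized region by region. Describing such policies requires models in which the population moves in space, with a mobility that depends on the state of health. These models are reaction--diffusion systems with unequal diffusion coefficients. Before a policy can be optimized, one must know that the densities stay bounded, uniformly over all admissible policies. The total population does not increase, but this controls only their integrals. When recovered individuals can be reinfected, the compartments form a cycle, so they cannot be bounded one after another by the maximum principle.

Several methods address this difficulty. In \cite{HMP,Morgan}, systems with a triangular structure are treated by duality and $L^p$ maximal regularity; see the survey \cite{Pierre}. In \cite{FMT}, quadratic systems with control of mass are treated in all dimensions by H\"older estimates and interpolation. In \cite{Yin}, a cholera model with loss of immunity is shown to be well posed in dimension at most three, starting from parabolic regularity for $L^1$ data. In \cite{FMTY}, a family of $L^p$ energy functionals gives bounded solutions for a large class of systems, which includes the one studied here. The most direct earlier argument that we know is that of Colli, Gilardi, Marinoschi and Rocca \cite{CGMR}, for a controlled four-compartment model in dimension at most three. It combines a time-delay approximation, a weighted energy estimate, a parabolic $L^2$-to-$L^\infty$ regularity theorem and a compactness argument.

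Elghandouri, Ezzinbi and Mezzan \cite{EEM} introduced a spatial SQEIAR model with reinfection, treatment and regional quarantine. Their central result \cite[Theorem 3.2]{EEM} states that, in dimension $d\le3$, the model has a unique global strong solution, which is nonnegative and bounded independently of the controls. Their proof bounds the total density at a point by its integral over the domain. That step is not valid: on $(0,1)$ it fails for every nonconstant continuous density. The theorem is nevertheless true, and can be obtained from \cite[Theorem 1.4]{FMTY} and linear regularity. Our purpose is to prove all of it by a much shorter argument, which also applies in every dimension and gives an explicit bound.

The idea is as follows. Let $K_i$ be the solution operator of the $i$th heat equation with zero initial value, let $g$ be the infection term, and let $b$ bound the initial data. The susceptible, exposed and recovered densities satisfy
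\[
S+K_1g\le b+K_1R,\qquad E\le b+K_3g .
\]
The first inequality controls $K_1g$, whereas the second requires $K_3g$. We do not compare these two functions. We apply $K_1$ to the second inequality and use
\[
K_1K_3g=K_3K_1g\le K_3(b+K_1R).
\]
The nonlinear term has disappeared. Doing the same along the rest of the cycle gives a closed set of linear inequalities, which bounds $K_1R$ and hence $S$.

Some ingredients are known. Bounding $K_1g$ through the sign of the consumed species is classical. It is usually followed by a pointwise comparison of heat kernels, which requires an ordering of the diffusion coefficients; see \cite{MP} and, for a recent instance, \cite[Section 5.3]{SE}. Heat potentials of the unknowns serve as auxiliary functions in \cite{FMT}, following Kanel. Bounding $S$ before the class that receives the new infections is also the strategy of \cite{Yin,CGMR}. Our contribution is the closed set of linear inequalities, which we have not found in earlier work. The only parabolic regularity result that we use is the $L^2$ theory of the scalar heat equation.

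\begin{theorem}[{see \cite[Th\'eor\`eme 3.6]{B73} and \cite[Theorem 9.26]{B11}}]\label{heat}
Let $\Omega\subset\mathbb R^d$ be a smooth bounded domain, let $D,\tau>0$, and put
\begin{gather*}
H^2_N(\Omega)=\{\varphi\in H^2(\Omega):\partial_\nu\varphi=0\text{ on }\partial\Omega\},\\
W=W^{1,2}(0,\tau;L^2(\Omega))\cap L^2(0,\tau;H^2_N(\Omega))\cap L^\infty(0,\tau;H^1(\Omega)),
\end{gather*}
where $W$ carries the sum of the three norms. The operator $\Delta$ with domain $H^2_N(\Omega)$ is self-adjoint and generates a contraction semigroup $e^{t\Delta}$ on $L^2(\Omega)$. For $\varphi\in H^1(\Omega)$ and $g\in L^2((0,\tau)\times\Omega)$, the function
\[
h(t)=e^{tD\Delta}\varphi+\int_0^te^{(t-s)D\Delta}g(s)\,ds
\]
is the unique solution in $W$ of $\partial_th-D\Delta h=g$, $h(0)=\varphi$. It satisfies $\|h\|_W\le c\,(\|\varphi\|_{H^1}+\|g\|_{L^2})$ with $c=c(\Omega,D,\tau)$.
\end{theorem}

Section \ref{s2} recalls the model, and Section \ref{s3} contains the whole proof of the main theorem. Sections \ref{s4} and \ref{s5} derive the remaining theorems of \cite{EEM} along standard lines (see \cite{Tr}), except for the uniqueness of the optimal control. Section \ref{s6} gives a counterexample to that assertion and compares our method with earlier ones. Section \ref{s7} concludes.

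\section{SQEIAR Epidemic Model}\label{s2}

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be a smooth bounded domain, let $\tau>0$, and write $\Omega_\tau=(0,\tau)\times\Omega$. The unknowns $S,Q,E,A,I,R$ are the densities of susceptible, quarantined, exposed, asymptomatic, infected and recovered individuals. Quarantine acts on a measurable set $\Omega_n\subset\Omega$, the union of $n\ge1$ regions, whose characteristic function is denoted by $\chi$. The model of \cite{EEM} is
\begin{equation}\label{model}
\left\{\begin{aligned}
\partial_tS-D_1\Delta S&=-\Lambda S+\xi R-\chi vS,\\
\partial_tQ-D_2\Delta Q&=\chi vS,\\
\partial_tE-D_3\Delta E&=\Lambda S-kE,\\
\partial_tA-D_4\Delta A&=(1-z)kE-\eta A,\\
\partial_tI-D_5\Delta I&=zkE+(1-p)\eta A-(f+u)I,\\
\partial_tR-D_6\Delta R&=p\eta A+(\alpha f+u)I-\xi R
\end{aligned}\right.
\end{equation}
in $\Omega_\tau$. We write $y=(y_1,\dots,y_6)=(S,Q,E,A,I,R)$. The force of infection is
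\[
\Lambda=\Lambda(y)=\delta E+(1-q)I+\mu A .
\]
The constants $D_1,\dots,D_6$, $\delta$, $1-q$ and $\mu$ are positive, and $\eta,p,k,z,\alpha,f,\xi\in[0,1]$. The boundary and initial conditions are
\begin{equation}\label{bc}
\partial_\nu y=0\ \text{ on }(0,\tau)\times\partial\Omega,\qquad y(0)=y_0=(y_{1,0},\dots,y_{6,0}).
\end{equation}
The treatment rate $u$ and the quarantine rate $v$ range over
\[
\Uad=\{w=(u,v)\in L^2(\Omega_\tau)^2:\ 0\le u\le1,\ \ 0\le v\le 1/n\}.
\]
Inequalities between functions are understood almost everywhere.

\section{Existence of solutions}\label{s3}

Let $H=L^2(\Omega)^6$ and $B=\operatorname{diag}(D_i\Delta)$, with domain $D(B)=H^2_N(\Omega)^6$. Let $F(y,w)$ be the right-hand side of \eqref{model}. A \emph{strong solution} of \eqref{model}--\eqref{bc} is a function $y\in W^6$ such that
\begin{equation}\label{abs}
y'=By+F(y,w)\ \text{ a.e. in }\Omega_\tau,\qquad y(0)=y_0 .
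\end{equation}
For $g\in L^2(\Omega_\tau)$ we put
\[
(K_ig)(t)=\int_0^te^{(t-s)D_i\Delta}g(s)\,ds,\qquad L_i=\partial_t-D_i\Delta .
\]
By Theorem \ref{heat}, $K_ig$ belongs to $W$, vanishes at $t=0$ and satisfies $L_iK_ig=g$. We first record the weak maximum principle and the commutation rule.

\begin{proposition}\label{max}
Let $h\in W$, $g\in L^2(\Omega_\tau)$, $c\in\mathbb R$ and $1\le i,j\le6$.
\begin{enumerate}
\item[(a)] If $h(0)\ge0$ and $L_ih\ge0$ on $\{h<0\}$, then $h\ge0$.
\item[(b)] If $h(0)\le c$ and $L_ih\le g$, then $h\le c+K_ig$.
\item[(c)] $K_i$ preserves order, $K_ic=ct$, and $\|K_ig(t)\|_\infty\le\int_0^t\|g(s)\|_\infty\,ds$ if $g$ is bounded.
\item[(d)] $K_iK_j=K_jK_i$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), the function $h^-=\max(-h,0)$ vanishes at $t=0$ and satisfies
\[
\frac12\frac{d}{dt}\int_\Omega(h^-)^2=-D_i\int_\Omega|\nabla h^-|^2-\int_\Omega h^-L_ih\le0 .
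\]
For (b), apply (a) to $c+K_ig-h$. Taking $h=0$ and $c=0$ in (b) shows that $K_i$ preserves order. On functions of $t$ alone, $K_i$ is integration from $0$ to $t$. Comparing $g$ with $\pm\|g(t)\|_\infty$ therefore completes (c). Finally,
\[
(K_iK_jg)(t)=\iint_{r,s\ge0,\ r+s\le t}e^{(rD_i+sD_j)\Delta}g(t-r-s)\,dr\,ds
\]
is symmetric in $i$ and $j$.
\end{proof}

The next theorem is our main result. It contains \cite[Theorem 3.2]{EEM}, where ``positive'' has to be read as nonnegative, since $Q\equiv0$ when $Q(0)=0$ and $v=0$.

\begin{theorem}\label{main}
Let $y_0\in(H^1(\Omega)\cap L^\infty(\Omega))^6$ be nonnegative, and set
\[
b=\max_i\|y_{i,0}\|_\infty,\qquad \beta=\delta+(1-q)+\mu,\qquad M=b\exp\big((3+\beta be^{3\tau})\tau\big).
\]
For every $w\in\Uad$, problem \eqref{abs} has a unique bounded strong solution $y$. It satisfies
\begin{equation}\label{sup}
0\le S\le be^{3t},\qquad 0\le y_i\le M\quad(i=1,\dots,6).
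\end{equation}
There is a constant $C$, independent of $w$, such that for $i=1,\dots,6$,
\begin{equation}\label{est}
\|\partial_ty_i\|_{L^2(\Omega_\tau)}+\|y_i\|_{L^2(0,\tau;H^2(\Omega))}+\|y_i\|_{L^\infty(0,\tau;H^1(\Omega))}+\|y_i\|_{L^\infty(\Omega_\tau)}\le C .
\end{equation}
If $d\le3$, every nonnegative $y_0\in D(B)$ satisfies the hypothesis, and $y$ is the only strong solution in the whole of $W^6$.
\end{theorem}

\begin{proof}
\emph{Step 1: a truncated problem.} Write $\hat y_i=\min(M,\max(0,y_i))$. The map $y\mapsto F(\hat y,w)$ is uniformly bounded, and it is globally Lipschitz on $H$, uniformly in $t$. Hence, for large $\lambda$,
\[
y\longmapsto\big(e^{tD_i\Delta}y_{i,0}+K_iF_i(\hat y,w)\big)_{1\le i\le6}
\]
is a contraction of $C([0,\tau];H)$ for the norm $\sup_te^{-\lambda t}\|y(t)\|_H$. By Theorem \ref{heat}, its fixed point $y$ lies in $W^6$ and solves $L_iy_i=F_i(\hat y,w)$, $y(0)=y_0$.

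Where $y_i<0$ we have $\hat y_i=0$, and then $F_i(\hat y,w)\ge0$ by inspection of \eqref{model}. Proposition \ref{max}(a) gives $y\ge0$, so that $0\le\hat y\le y$. By Proposition \ref{max}(b) and (c), $y$ is bounded. Put $g=\Lambda(\hat y)\hat y_1\ge0$. We drop every loss term except $-g$ and use that $\eta,p,k,z,\alpha,f,\xi,u,v$ lie in $[0,1]$. Proposition \ref{max}(b) yields
\begin{equation}\label{six}
\begin{aligned}
S&\le b+K_1(R-g),\qquad& Q&\le b+K_2S,\qquad& E&\le b+K_3g,\\
A&\le b+K_4E,& I&\le b+K_5(E+A),\qquad& R&\le b+K_6(A+2I).
\end{aligned}
\end{equation}

\emph{Step 2: the bound on $S$.} Let $Z_i=b+K_1y_i$ for $3\le i\le6$. These functions are bounded, and $Z_i\ge b$. The first inequality of \eqref{six} reads $S+K_1g\le Z_6$. Both terms on the left are nonnegative, so
\begin{equation}\label{key}
S\le Z_6\qquad\text{and}\qquad K_1g\le Z_6 .
\end{equation}
Apply $K_1$ to the inequalities for $E,A,I,R$, and add $b$. Since $K_1K_i=K_iK_1$ and $K_1b=K_ib$, we obtain
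\begin{equation}\label{four}
\begin{aligned}
Z_3&\le b+K_3(b+K_1g)&&\le b+2K_3Z_6,\\
Z_4&\le b+K_4(b+K_1E)&&= b+K_4Z_3,\\
Z_5&\le b+K_5(b+K_1E+K_1A)&&\le b+K_5(Z_3+Z_4),\\
Z_6&\le b+K_6(b+K_1A+2K_1I)&&\le b+K_6(Z_4+2Z_5).
\end{aligned}
\end{equation}
By Proposition \ref{max}(c), $\psi(t)=\max_{3\le i\le6}\|Z_i(t)\|_\infty$ satisfies $\psi(t)\le b+3\int_0^t\psi$. Gronwall's lemma and \eqref{key} give $S\le\psi(t)\le be^{3t}$.

\emph{Step 3: removal of the truncation.} Let $\phi(t)=\max_{1\le i\le6}\|y_i(t)\|_\infty$. Step 2 gives $g\le\beta be^{3\tau}\phi(t)$, so \eqref{six} implies
\[
\phi(t)\le b+(3+\beta be^{3\tau})\int_0^t\phi(s)\,ds .
\]
By Gronwall's lemma, $\phi\le M$. Thus $\hat y=y$, and $y$ is a strong solution satisfying \eqref{sup}. Since $F(y,w)$ is bounded independently of $w$, Theorem \ref{heat} gives \eqref{est}.

\emph{Step 4: uniqueness.} Let $\tilde y$ be a strong solution such that $t\mapsto\|\tilde y(t)\|_\infty$ is integrable. As $F$ has degree two in $y$ and $B$ is dissipative,
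\[
\frac{d}{dt}\|y-\tilde y\|_H^2\le c\,\big(1+M+\|\tilde y(t)\|_\infty\big)\|y-\tilde y\|_H^2
\]
for a constant $c$, and Gronwall's lemma gives $\tilde y=y$. This covers all bounded strong solutions. If $d\le3$, then $H^2(\Omega)\hookrightarrow L^\infty(\Omega)$, so it covers all strong solutions. The same embedding gives $D(B)\subset(H^1(\Omega)\cap L^\infty(\Omega))^6$.
\end{proof}

\section{Existence of the optimal solutions}\label{s4}

From now on, $y_0$ is as in Theorem \ref{main}, and $y(w)$ denotes the solution given by that theorem. Fix weights $\rho_1,\rho_3,\rho_4,\rho_5\ge0$ and $\sigma_1,\sigma_2>0$, and let $\rho=(\rho_1\chi,0,\rho_3,\rho_4,\rho_5,0)^T$. The cost functional of \cite{EEM} is
\[
J(w)=\int_{\Omega_\tau}\Big(\rho\cdot y(w)+\frac{\sigma_1}2u^2+\frac{\sigma_2}2\chi v^2\Big),\qquad w=(u,v)\in\Uad .
\]

\begin{definition}
An \emph{optimal control} is a minimizer $w^*$ of $J$ on $\Uad$. The pair $(y(w^*),w^*)$ is then an \emph{optimal solution}.
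\end{definition}

\begin{theorem}\label{exist}
$J$ attains its minimum on every nonempty closed convex subset of $\Uad$. In particular, an optimal solution exists.
\end{theorem}

\begin{proof}
Such a subset is weakly compact in $L^2(\Omega_\tau)^2$, so it contains a minimizing sequence $w_m$ together with its weak limit $w^*$. By \eqref{est}, the states $y^m=y(w_m)$ are bounded in $H^1(\Omega_\tau)^6$. By Rellich's theorem we may assume that $y^m\to y^*$ in $L^2(\Omega_\tau)^6$, and then $0\le y_i^*\le M$. All states and controls are uniformly bounded. Hence products of two state components converge strongly in $L^2$, and products of a control and a state component converge weakly. Therefore $F(y^m,w_m)\rightharpoonup F(y^*,w^*)$.

Each $K_i$ is a bounded linear operator on $L^2(\Omega_\tau)$, so we may pass to the limit in
\[
y_i^m=e^{tD_i\Delta}y_{i,0}+K_iF_i(y^m,w_m).
\]
By Theorem \ref{heat}, $y^*$ is a bounded strong solution for $w^*$, that is, $y^*=y(w^*)$. The state term of $J$ converges and the control terms are weakly lower semicontinuous. Thus $J(w^*)\le\liminf_mJ(w_m)$.
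\end{proof}

In \cite[Theorem 4.3]{EEM} the optimal solution is also said to be unique, by strict convexity. However, the values of $v$ outside $\Omega_n$ affect neither the state nor the cost. Moreover, $w\mapsto y(w)$ is nonlinear, and Proposition \ref{counter} shows that uniqueness can fail even when $\Omega_n=\Omega$. A valid uniqueness statement is included in Theorem \ref{opt}.

\section{Necessary Optimality Conditions}\label{s5}

In this section $\|\cdot\|_s$ is the norm of $L^s(\Omega_\tau)$, and $C$ denotes constants that depend neither on the controls nor on $\sigma_1,\sigma_2$. Fix $w^*=(u^*,v^*)\in\Uad$. Write $y^*=y(w^*)=(S^*,\dots,R^*)$ and $\Lambda^*=\Lambda(y^*)$. The derivatives of $F$ at $(y^*,w^*)$ with respect to $y$ and $w$ are
\[
\mathcal H=\begin{pmatrix}
-\Lambda^*-\chi v^*&0&-\delta S^*&-\mu S^*&-(1-q)S^*&\xi\\
\chi v^*&0&0&0&0&0\\
\Lambda^*&0&\delta S^*-k&\mu S^*&(1-q)S^*&0\\
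0&0&(1-z)k&-\eta&0&0\\
0&0&zk&(1-p)\eta&-f-u^*&0\\
0&0&0&p\eta&\alpha f+u^*&-\xi
\end{pmatrix},\quad
G=\begin{pmatrix}0&-\chi S^*\\0&\chi S^*\\0&0\\0&0\\-I^*&0\\I^*&0\end{pmatrix}.
\]
By \eqref{sup}, both are bounded independently of $w^*$.

\begin{proposition}\label{lin}
Let $a\in L^\infty(\Omega_\tau)^{6\times6}$ and $g\in L^2(\Omega_\tau)^6$. The problem $Y'=BY+aY+g$, $Y(0)=0$, has a unique solution in $W^6$. It satisfies $\|Y\|_{W^6}\le c\|g\|_2$, and $\|Y\|_\infty\le c\|g\|_\infty$ if $g$ is bounded. The constant $c$ depends only on $\Omega$, $\tau$, the $D_i$ and a bound for $\|a\|_\infty$.
\end{proposition}

\begin{proof}
With $K=\operatorname{diag}(K_i)$, the problem reads $Y=K(aY)+Kg$. For $s=2$ and $s=\infty$ we have
\[
\|K(aY)(t)\|_{L^s(\Omega)}\le c_1\int_0^t\|Y(t')\|_{L^s(\Omega)}\,dt',
\]
where $c_1$ depends only on $\|a\|_\infty$. This gives uniqueness. It also shows that the $j$th term of the series $Y=\sum_{j\ge0}(Ka)^jKg$ has $L^s(\Omega)$ norm at most $\frac{(c_1\tau)^j}{j!}\int_0^\tau\|g(t)\|_{L^s(\Omega)}\,dt$ at each time. The series therefore converges to a solution with $\|Y\|_s\le c\|g\|_s$. Theorem \ref{heat}, applied with the source $aY+g$, gives the estimate in $W^6$.
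\end{proof}

\begin{theorem}\label{diff}
Let $h=(h_1,h_2)$ be such that $w^*+h\in\Uad$, and let $Y$ be the unique solution in $W^6$ of
\[
Y'=BY+\mathcal HY+Gh,\qquad Y(0)=0 .
\]
Then $\|y(w^*+h)-y^*-Y\|_{W^6}\le C\|h\|_\infty\|h\|_2$. In particular, $Y$ is the Gateaux derivative of $y:\Uad\to W^6$ at $w^*$ in the direction $h$, that is, $\varepsilon^{-1}(y(w^*+\varepsilon h)-y^*)\to Y$ in $W^6$ as $\varepsilon\downarrow0$.
\end{theorem}

\begin{proof}
Let $\zeta=y(w^*+h)-y^*$. Since $F$ is a polynomial of degree two in $(y,w)$, we have exactly
\begin{equation}\label{zeta}
\zeta'=B\zeta+\mathcal H\zeta+Gh+r,\qquad\zeta(0)=0,
\end{equation}
where
\[
r=\big(-\Lambda(\zeta)\zeta_1-\chi h_2\zeta_1,\ \chi h_2\zeta_1,\ \Lambda(\zeta)\zeta_1,\ 0,\ -h_1\zeta_5,\ h_1\zeta_5\big)^T .
\]
As $|\zeta_i|\le M$ and $|h_j|\le1$, we can write $r=a\zeta$ with $\|a\|_\infty\le C$. Proposition \ref{lin}, with the matrix $\mathcal H+a$, gives $\|\zeta\|_2\le C\|h\|_2$ and $\|\zeta\|_\infty\le C\|h\|_\infty$. Since $|r|\le C|\zeta|(|\zeta|+|h|)$, it follows that
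\begin{equation}\label{rem}
\|r\|_2\le C\|h\|_\infty\|h\|_2,\qquad\|r\|_1\le C\|h\|_2^2 .
\end{equation}
Now $\zeta-Y$ solves the problem of Proposition \ref{lin} with matrix $\mathcal H$ and source $r$, which proves the estimate. The last assertion follows on replacing $h$ by $\varepsilon h$.
\end{proof}

\begin{theorem}\label{opt}
Let $w^*$ be an optimal control, and let $P\in W^6$ be the unique solution of
\begin{equation}\label{adj}
-P'-BP-\mathcal H^TP=\rho,\qquad P(\tau)=0 .
\end{equation}
Then
\begin{equation}\label{proj}
\begin{aligned}
u^*&=\max\Big(0,\min\Big(1,\frac{I^*(P_5-P_6)}{\sigma_1}\Big)\Big)&&\text{in }\Omega_\tau,\\
v^*&=\max\Big(0,\min\Big(\frac1n,\frac{S^*(P_1-P_2)}{\sigma_2}\Big)\Big)&&\text{in }(0,\tau)\times\Omega_n .
\end{aligned}
\end{equation}
Outside $\Omega_n$, $v^*$ may be redefined by the same formula without changing the state or the cost. Moreover, there is $\sigma_0$, independent of $\sigma_1$ and $\sigma_2$, such that the optimal triple $(y^*,u^*,\chi v^*)$ is unique whenever $\min(\sigma_1,\sigma_2)>\sigma_0$.
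\end{theorem}

\begin{proof}
After reversing time, Proposition \ref{lin} shows that $P$ exists, is unique and satisfies $\|P\|_\infty\le C$. Let $w=w^*+h\in\Uad$. Integration by parts in \eqref{zeta} and \eqref{adj} gives $\int_{\Omega_\tau}\rho\cdot\zeta=\int_{\Omega_\tau}P\cdot(Gh+r)$. Put $\theta_1=I^*(P_5-P_6)/\sigma_1$ and $\theta_2=S^*(P_1-P_2)/\sigma_2$. Then
\begin{equation}\label{expand}
J(w)-J(w^*)=\ell(h)+\frac12\int_{\Omega_\tau}(\sigma_1h_1^2+\sigma_2\chi h_2^2)+\int_{\Omega_\tau}P\cdot r,
\end{equation}
where
\[
\ell(h)=\int_{\Omega_\tau}\big(\sigma_1(u^*-\theta_1)h_1+\sigma_2\chi(v^*-\theta_2)h_2\big).
\]
By \eqref{rem}, the last term of \eqref{expand} is at most $C_0\|h\|_2^2$ in absolute value, with $C_0$ independent of the controls and of $\sigma_1,\sigma_2$. Replacing $h$ by $\varepsilon h$, dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$, we find that $\ell(w-w^*)\ge0$ for all $w\in\Uad$.

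Take for $u$ and $v$ the pointwise projections of $\theta_1$ onto $[0,1]$ and of $\theta_2$ onto $[0,1/n]$. Then $(u-\theta_1)(u-u^*)\le0$, which means $(u^*-\theta_1)h_1\le-h_1^2$. Likewise $(v^*-\theta_2)h_2\le-h_2^2$. Hence
\[
0\le\ell(h)\le-\int_{\Omega_\tau}(\sigma_1h_1^2+\sigma_2\chi h_2^2),
\]
and \eqref{proj} follows.

Finally, let $w$ be any optimal control, modified so that $v=v^*$ outside $\Omega_n$. Then \eqref{expand} gives $0\ge\big(\frac12\min(\sigma_1,\sigma_2)-C_0\big)\|h\|_2^2$. So we may take $\sigma_0=2C_0$.
\end{proof}

\section{An example and some discussions}\label{s6}

Distinct lockdown policies with the same optimal cost have been observed in models without diffusion \cite{Caulkins}. We prove that this also occurs for \eqref{model}. The argument balances two competing minima and then uses a symmetry of the domain, a scheme used by Pighin \cite{Pighin} for semilinear elliptic control problems. The parameters are admissible, but are chosen for ease of computation and not for realism.

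\begin{proposition}\label{counter}
Let $n=1$, $\Omega_n=\Omega=(0,1)$, $\tau=10$, $k=0$, $\delta=10^5$, $\rho_1=1$, $\rho_3=10^{-4}$ and $y_0=(1,0,e^{-3\delta},0,0,0)$. Fix any admissible values of the other parameters and weights, except $\sigma_2$. Then there is $\sigma_2\in(1/10,100)$ for which $J$ has more than one minimizer on $\Uad$.
\end{proposition}

\begin{proof}
Since $k=0$, the components $A,I,R$ solve a homogeneous linear system with zero initial data, so they vanish. Thus $u$ does not affect the state, and every optimal control has $u=0$.

\emph{Step 1: controls independent of $x$.} For $v=v(t)$, uniqueness in Theorem \ref{main} shows that the state is independent of $x$, with
\[
S'=-(\delta E+v)S,\qquad E(t)=\exp\Big(\delta\Big(\int_0^tS-3\Big)\Big),\qquad S+E\le2 .
\]
Put $\varepsilon=10^{-3}$, $X=\int_0^{10}S$ and $V=\int_0^{10}v$. For $\sigma_2=\sigma$, the cost of $(0,v)$ is
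\[
j_\sigma(v)=X+10^{-4}\int_0^{10}E+\frac\sigma2\int_0^{10}v^2 .
\]
The middle term lies in $[0,2\varepsilon]$, and the last term is at least $\sigma V^2/20$. From $E(10)\le2$ we get $X\le3+\varepsilon$, so
\begin{equation}\label{c1}
j_\sigma(0)\le3+3\varepsilon .
\end{equation}
We also have
\begin{equation}\label{c2}
V\le1\ \Longrightarrow\ X\ge3-\varepsilon .
\end{equation}
Indeed, if $V\le1$ and $X<3-\varepsilon$, then $E\le e^{-100}$. Hence $S\ge\exp(-1-10^6e^{-100})>1/3$, and $X>10/3$, a contradiction.

Let $m_-(\sigma)$ and $m_+(\sigma)$ be the minima of $j_\sigma$ on $\{V\le1\}$ and $\{V\ge1\}$. They are attained by Theorem \ref{exist}. They are Lipschitz in $\sigma$, because $\int_0^{10}v^2\le10$. For $\sigma=1/10$, the control $v=1$ gives $S\le e^{-t}$, so
\[
m_+\le1+2\varepsilon+\tfrac12<3-\varepsilon\le m_- .
\]
For $\sigma=100$ we have $m_+\ge5>3+3\varepsilon\ge m_-$. Hence $m_-(\sigma)=m_+(\sigma)$ for some $\sigma\in(1/10,100)$, and we take this value as $\sigma_2$.

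The corresponding minimizers $v_-$ and $v_+$ both minimize $j_\sigma$ among all controls independent of $x$. If $V=1$, then \eqref{c1} and \eqref{c2} give $j_\sigma(v)\ge3-\varepsilon+1/200>j_\sigma(0)$. So $V<1$ for $v_-$ and $V>1$ for $v_+$. In particular, $v_-\ne v_+$.

\emph{Step 2: general controls.} Suppose that $J$ has only one minimizer $(0,v^*)$ on $\Uad$, with state $y^*$. Extend $(y^*,v^*)$ to an even, $2$-periodic function of $x\in\mathbb R$. Because of the Neumann conditions, the extension solves \eqref{model} on the line, with $\chi=1$.

Assume that $(y^*,v^*)$ has period $2l$, where $l=2^{-m}$; this holds for $m=0$. Its translate by $l$ is again even and $2$-periodic, so the translated state satisfies the Neumann conditions at $0$ and $1$. The translate has the same constant initial data. It also has the same cost, since for an even $2$-periodic pair the cost is half of an integral over a full period. By the assumed uniqueness it equals $(y^*,v^*)$, which therefore has period $l$.

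By induction, $v^*$ has arbitrarily small periods in $x$, so it is independent of $x$. Then $(0,v_-)$ and $(0,v_+)$ both minimize $J$ on $\Uad$, a contradiction.
\end{proof}

\subsection{Discussion and Implications}

The main work in the earlier proofs is the passage to pointwise bounds. It is done by $L^p$ maximal regularity in \cite{HMP,Morgan}, by H\"older estimates in \cite{FMT}, by $L^p$ energies followed by parabolic regularity in \cite{FMTY}, and by low-dimensional smoothing estimates in \cite{Yin,CGMR}. In Theorem \ref{main} the estimates are pointwise from the start, and that work is replaced by the four lines of \eqref{four}. Not even the bound on the total population is used. Since the truncation level $M$ is known in advance, no blow-up alternative and no passage to the limit are needed. Steps 2 and 3 use the diffusion only through Proposition \ref{max}, which explains why \eqref{sup} does not involve $d$, $\Omega$ or the $D_i$.

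The earlier methods reach further in other directions. The results of \cite{CGMR,FMTY} allow variable diffusion coefficients, for which the operators $K_i$ need not commute. Those of \cite{FMTY} also give bounds that are uniform in time, whereas $M$ grows with $\tau$. Neither feature is part of the theorem in \cite{EEM}.

\section{Conclusion}\label{s7}

For the SQEIAR model with constant diffusion coefficients and Neumann conditions, boundedness on finite time intervals follows from the maximum principle, the commutation of heat operators and Gronwall's lemma. This gives a complete proof of the existence theorem of \cite{EEM}. The existence of optimal controls, the differentiability of the state and the optimality conditions then follow by short arguments. The optimal control need not be unique, although $(y^*,u^*,\chi v^*)$ is unique when both control weights are large.

\medskip
\noindent\textbf{Future Direction:} It would be useful to know whether keeping the loss terms discarded in \eqref{six} leads to an equally short proof of bounds that are uniform in time. Another question is whether the optimal control is unique for the COVID-19 parameters used in \cite{EEM}.

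\end{document}
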